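# Boosting with Shrinkage is Consistent if and only if the Loss is Differentiable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convex losses for which boosting of binary classifiers, with line search and a constant learning rate $\nu\in(0,1)$, converges to the Bayes risk. For a classification calibrated loss, differentiability is necessary and sufficient. No assumption on curvature, growth or monotonicity is needed, and for sample size $n$ any number of iterations $t_n\to\infty$ with $t_n\ln t_n=o(n)$ will do. For $\nu=1$, differentiability is no longer sufficient.

**Keywords:** boosting, consistency, convex loss, shrinkage

## 1. Introduction

Boosting builds a weighted vote of simple classifiers, one term at a time. AdaBoost (Freund and Schapire, 1997) does this by coordinate descent on the exponential loss, and the same recipe can be applied to any convex loss (Mason et al., 2000; Friedman, 2001). Following Friedman, the step found by line search is commonly multiplied by a constant learning rate $\nu$, a practice known as shrinkage. It is natural to ask for which losses the result is consistent.

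Consistency is known for broad families of losses when the algorithm is constrained. One may restrict the $l_1$-norm of the combination (Lugosi and Vayatis, 2004; Zhang, 2004), bound the steps by a prescribed square summable sequence (Zhang and Yu, 2005), or add a strongly convex penalty (Biau and Cadre, 2017).

For unconstrained steps, Bartlett and Traskin (2007) proved that AdaBoost is consistent when stopped after $n^{1-\varepsilon}$ iterations. Their main theorem allows any convex calibrated loss, but it assumes that the algorithm reduces the empirical risk fast enough. Using an argument of Bickel et al. (2006), which needs upper and lower bounds on the curvature, they verified this assumption for the exponential and quadratic losses. They left other losses open, naming the logit loss, the truncated quadratic loss $\max(1-x,0)^2$, and losses with flat regions in general.

Polynomial rates for the exponential loss were later given by Schapire and Freund (2012) and Mukherjee et al. (2013). The closest work to ours is that of Telgarsky (2013a), who proved consistency for the logit loss and similar monotone, Lipschitz, twice differentiable losses. His algorithm returns the iterate with the least training error, and in the noisy case his analysis again rests on a lower bound on the curvature. Telgarsky (2013b) studied the effect of shrinkage on empirical margins for losses resembling the exponential. In the other direction, coordinate descent is well known to stall on some nonsmooth objectives; Grubb and Bagnell (2011) discuss this for boosting.

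Our main result (Theorem 1) settles the question for every convex calibrated loss and every fixed $\nu\in(0,1)$, however close to one. Under the assumptions that Bartlett and Traskin place on the base class, every differentiable loss gives a consistent procedure, so their hypothesis on the progress of the algorithm can be dropped. Conversely, one point of nondifferentiability, wherever it lies, makes the procedure inconsistent on some finite problem. For $\nu=1$ we give sufficient conditions (Theorem 6), and we show that differentiability alone does not suffice (Theorem 7).

## 2. Notation

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ with distribution $\mathcal P$ on $\mathcal X\times\{-1,1\}$, and let $\mathrm E_n$ denote the average over the first $n$ of them. A real function $f$ defines the classifier $g(f)$, equal to $1$ where $f>0$ and to $-1$ elsewhere. Its probability of error, given the sample, is $L(g(f))$, and $L^\star$ is the Bayes risk.

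The base class $\mathcal H$ consists of functions $h:\mathcal X\to\{-1,1\}$ and satisfies the usual measurability conditions. Since coefficients of both signs are allowed, we take $\mathcal H=-\mathcal H$; this does not affect finiteness of the VC dimension. We write $\mathcal F^t$ for the linear combinations of $t$ members of $\mathcal H$, and $\mathcal F_\lambda$ for the finite combinations whose coefficients have $l_1$-norm at most $\lambda$. Clipping to $[-\zeta,\zeta]$ is denoted by $\pi_\zeta$.

A *loss* is a convex, classification calibrated function $\varphi:\mathbb R\to[0,\infty)$, normalized so that $\inf\varphi=0$. For convex functions, calibration means that $\varphi'(0)$ exists and is negative (Bartlett et al., 2006). In particular, $\varphi(x)\to\infty$ as $x\to-\infty$. Put
$$R(f)=\mathrm E\,\varphi(Yf(X)),\qquad R_n(f)=\mathrm E_n\varphi(Yf(X)),\qquad \varphi_\zeta=\min_{|x|\le\zeta}\varphi(x),$$
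and let $R^\star$ be the infimum of $R$ over measurable functions. Bartlett et al. (2006) show that there is a nondecreasing function $\psi$, depending only on $\varphi$ and positive on $(0,1]$, with
$$\psi\big(L(g(f))-L^\star\big)\le R(f)-R^\star. \tag{1}$$

The derivative of $R_n$ at $f$ in direction $h$ is $R_n'(f;h)$, and the gain available in that direction is
$$G(f;h)=R_n(f)-\inf_{\alpha\ge0}R_n(f+\alpha h).$$
The boosting procedure has two fixed parameters $\gamma,\nu\in(0,1]$. It starts from $f_0=0$ and does the following for $k=1,2,\dots$.

1. Choose $h_k\in\mathcal H$ by the *greedy rule*
$$G(f_{k-1};h_k)\ge\gamma\max_{h\in\mathcal H}G(f_{k-1};h). \tag{2}$$
2. Find a minimizer $\alpha_k^\star$ of $R_n(f_{k-1}+\alpha h_k)$ over $\alpha\ge0$.
3. Set $\alpha_k=\nu\alpha_k^\star$ and $f_k=f_{k-1}+\alpha_kh_k$.

For differentiable $\varphi$ we also allow (2) to be replaced by the *gradient rule*
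$$-R_n'(f_{k-1};h_k)\ge\gamma\max_{h\in\mathcal H}|R_n'(f_{k-1};h)|. \tag{3}$$
Our results hold however the choices in steps 1 and 2 are made. By convexity,
$$R_n(f_{k-1})-R_n(f_k)\ge\nu\,G(f_{k-1};h_k). \tag{4}$$
Thus the greedy procedure is an instance of the scheme of Bartlett and Traskin (2007), with $\gamma\nu$ in place of their $\gamma$.

A minimizer in step 2 can fail to exist only if $\varphi$ is strictly decreasing and $h_k$ makes no training error. In that case the procedure outputs $h_k$ from then on. We express this by setting $f_t=\infty\cdot h_k$ and $R_n(f_t)=0$ for $t\ge k$.

## 3. Consistency of Boosting with a General Loss

We first describe the argument. Its statistical part is that of Bartlett and Traskin: after clipping, a combination of $t_n$ base classifiers has nearly the same risk on the sample as on the population. What remains is to bound, independently of the sample, the number of iterations needed to compete with a fixed reference function.

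The obstacle is that a flat loss permits long steps that gain very little. Such steps inflate the $l_1$-norm of the iterate, and the progress guaranteed by convexity deteriorates as this norm grows. Earlier analyses exclude these steps by a step restriction or a curvature bound. We allow them, and charge their length to the gain of the *next* step.

Two facts make this possible. Because base classifiers take the values $\pm1$, the symmetric second difference of $R_n$ is the same in every direction $h\in\mathcal H$. Because of shrinkage, a step along a flat stretch ends in the interior of that stretch. After a long flat step, therefore, $R_n$ is nearly linear over a comparable distance in all directions, including the steepest.

We use the same richness assumption as Bartlett and Traskin.

**Condition 1 (Denseness).** $\lim_{\lambda\to\infty}\inf_{f\in\mathcal F_\lambda}R(f)=R^\star$.

**Theorem 1** *Let $\varphi$ be a loss, $\gamma\in(0,1]$ and $\nu\in(0,1)$.*

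*(a) Suppose that $\varphi$ is differentiable, $\mathcal H$ has finite VC dimension and Condition 1 holds. Let $\tau_n\le t_n$ be integers with $\tau_n\to\infty$ and $t_n\ln t_n=o(n)$. Then, under either the greedy or the gradient rule,*
$$\max_{\tau_n\le t\le t_n}L(g(f_t))\to L^\star\quad\text{almost surely}. \tag{5}$$

*(b) Suppose that $\varphi$ is not differentiable. Then there are a finite set $\mathcal X$, a class $\mathcal H$ spanning all functions on $\mathcal X$, a distribution with $L^\star=0$ and a constant $c>0$ such that, almost surely for all large $n$, the greedy procedure has $L(g(f_t))\ge c$ for every $t$.*

**Remark 2** *Part (a) covers the last iterate at $t_n=\lfloor n^{1-\varepsilon}\rfloor$, and any data-dependent stopping time in $[\tau_n,t_n]$. It applies to the logit loss, to $\max(1-x,0)^p$ and $|1-x|^p$ for all $p>1$, to smoothed hinge losses with linear pieces, and to losses of arbitrarily fast growth. The class in part (b) has finite VC dimension and satisfies Condition 1.*

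### 3.1 Uniform Convergence of Clipped Combinations

We quote Lemma 4 of Bartlett and Traskin (2007), with its numerical constants absorbed into $c$.

**Lemma 3** *Let $\mathcal H$ have VC dimension $V$, and let $\Phi:[-\zeta,\zeta]\to[0,M]$ have Lipschitz constant $M'$. For $t\ge1$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F^t}\big|(\mathrm E-\mathrm E_n)\Phi\big(Y\pi_\zeta(f(X))\big)\big|\le c\,\zeta M'\sqrt{\frac{(V+1)t\ln(2t)}{n}}+M\sqrt{\frac{\ln(1/\delta)}{2n}},$$
*where $c$ is an absolute constant.*

Take $\delta=n^{-2}$ and apply the Borel–Cantelli lemma. For fixed $\zeta$ and $\Phi$, and $t_n\ln t_n=o(n)$, we obtain
$$\sup_{f\in\mathcal F^{t_n}}\big|(\mathrm E-\mathrm E_n)\Phi\big(Y\pi_\zeta(f(X))\big)\big|\to0\quad\text{almost surely}. \tag{6}$$

We also use their clipping inequality,
$$R_n(\pi_\zeta(f))\le R_n(f)+\varphi_\zeta. \tag{7}$$
Indeed, clipping increases $\varphi(x)$ only if $x>\zeta$ and $\varphi(x)<\varphi(\zeta)$, and then convexity gives $\varphi(\zeta)=\varphi_\zeta$. Both (6) and (7) also cover an infinite iterate, whose clipped version is $\zeta h_k$.

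### 3.2 Algorithmic Convergence

In this subsection $\varphi$ is differentiable, and the sample and the base class are arbitrary. Put
$$\Delta_k=R_n(f_{k-1})-R_n(f_k),\qquad e_k=\max_{h\in\mathcal H}|R_n'(f_k;h)|,$$
$$D_k(b)=\mathrm E_n\big[\varphi(Yf_k(X)+b)+\varphi(Yf_k(X)-b)-2\varphi(Yf_k(X))\big]\ge0.$$
Since $Yh(X)=\pm1$,
$$R_n(f_k+bh)+R_n(f_k-bh)-2R_n(f_k)=D_k(b)\qquad\text{for every }h\in\mathcal H. \tag{8}$$

**Lemma 4** *Suppose that $f_{k+1}$ is finite. Under either selection rule, for every $b\ge0$,*
$$\gamma\,b\,e_k\le D_k(b)+\Delta_{k+1}/\nu. \tag{9}$$
*If moreover $\nu<1$ and $k\ge1$, then with $\kappa=1/(\gamma\nu(1-\nu))$,*
$$\alpha_ke_k\le\kappa\,(\Delta_k+\Delta_{k+1}). \tag{10}$$

**Proof** By (8) and convexity, every $h\in\mathcal H$ satisfies
$$
\begin{aligned}
G(f_k;h)&\ge R_n(f_k)-R_n(f_k+bh)\\
&=R_n(f_k-bh)-R_n(f_k)-D_k(b)\ \ge\ -bR_n'(f_k;h)-D_k(b).
\end{aligned}
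$$
Each of (2) and (3) therefore gives $G(f_k;h_{k+1})\ge\gamma be_k-D_k(b)$, and (9) follows from (4).

Now take $b=(1-\nu)\alpha_k$. The function $\alpha\mapsto R_n(f_{k-1}+\alpha h_k)$ is nonincreasing on $[0,\alpha_k^\star]$. This interval contains both $\alpha_k-b=\nu^2\alpha_k^\star$ and $\alpha_k+b=\nu(2-\nu)\alpha_k^\star$. Hence
$$R_n(f_k-bh_k)\le R_n(f_{k-1}),\qquad R_n(f_k+bh_k)\le R_n(f_k).$$
Applying (8) with $h=h_k$ gives $D_k(b)\le\Delta_k$. Substituting in (9) proves (10). ■

The next theorem trades growth of the norm against decrease of the risk. Arguments of this type are used in greedy approximation (DeVore and Temlyakov, 1996; Ganichev and Kalton, 2003) and for AdaBoost (Mukherjee et al., 2013). There they rely on the particular form of the objective, which (10) allows us to avoid.

**Theorem 5** *Let $\nu\in(0,1]$, $\kappa\ge1$ and $\lambda,\epsilon>0$. Put $\Lambda=\lambda(\varphi(0)/\epsilon)^{2\kappa}$, and choose $b>0$ such that*
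$$\varphi'(x+b)-\varphi'(x-b)\le\frac{\gamma\epsilon}{2\Lambda}\qquad\text{for }|x|\le\Lambda.$$
*Suppose that $R_n(f_t)>R_n(\bar f)+\epsilon$ for some $\bar f\in\mathcal F_\lambda$, and that (10) holds for $1\le k<t$. Then*
$$t<T:=\frac{2\Lambda\varphi(0)}{\gamma\nu b\epsilon}.$$

A suitable $b$ exists because the derivative of a differentiable convex function is continuous. Note that $T$ does not depend on $n$, on the sample or on $\mathcal H$.

**Proof** We may assume $t\ge1$. Since $R_n(f_t)>0$, the iterates up to $f_t$ are finite. Put $\epsilon_k=R_n(f_k)-R_n(\bar f)$ and $\ell_k=\lambda+\alpha_1+\dots+\alpha_k$, so that $\varphi(0)\ge\epsilon_0\ge\dots\ge\epsilon_t>\epsilon$.

No step passes the minimum along its line, so $\alpha_kR_n'(f_k;h_k)\le0$. For $1\le k<t$, convexity then gives
$$\epsilon_k\le R_n'(f_k;f_k-\bar f)\le R_n'(f_k;f_{k-1}-\bar f)\le e_k\ell_{k-1}. \tag{11}$$
Similarly, $\epsilon_0\le e_0\lambda$. By (11), (10) and Bernoulli's inequality,
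$$\frac{\ell_k}{\ell_{k-1}}\le1+\frac{\alpha_ke_k}{\epsilon_k}\le1+\kappa\,\frac{\epsilon_{k-1}-\epsilon_{k+1}}{\epsilon_{k+1}}\le\Big(\frac{\epsilon_{k-1}}{\epsilon_{k+1}}\Big)^\kappa.$$
The product over $k$ telescopes:
$$\ell_{t-1}\le\lambda\Big(\frac{\epsilon_0\epsilon_1}{\epsilon_{t-1}\epsilon_t}\Big)^\kappa\le\Lambda.$$

Consequently, $e_k\ge\epsilon/\Lambda$ and $|f_k|\le\Lambda$ for $0\le k<t$. The second bound and the choice of $b$ give
$$D_k(b)\le b\max_{|x|\le\Lambda}\big(\varphi'(x+b)-\varphi'(x-b)\big)\le\frac{\gamma b\epsilon}{2\Lambda}.$$
Now (9) yields $\Delta_{k+1}\ge\gamma\nu b\epsilon/(2\Lambda)$. Since $\Delta_1+\dots+\Delta_t<\varphi(0)$, we get $t<T$. ■

### 3.3 Consistency for Differentiable Losses

**Proof of Theorem 1(a)** Fix $\epsilon>0$. By Condition 1, choose $\lambda$ and $\bar f\in\mathcal F_\lambda$ with $R(\bar f)\le R^\star+\epsilon$. Choose $\zeta>0$ with $\varphi_\zeta\le\epsilon$. By Lemma 4 and Theorem 5, there is a constant $T$ such that, for every sample,
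$$R_n(f_t)\le R_n(\bar f)+\epsilon\qquad\text{for }T\le t\le t_n. \tag{12}$$
Eventually $\tau_n\ge T$. Almost surely, uniformly over $\tau_n\le t\le t_n$, we then have
$$
\begin{aligned}
R(\pi_\zeta(f_t))&\le R_n(\pi_\zeta(f_t))+o(1)&&\text{by (6)}\\
&\le R_n(f_t)+\epsilon+o(1)&&\text{by (7)}\\
&\le R_n(\bar f)+2\epsilon+o(1)&&\text{by (12)}\\
&\le R^\star+3\epsilon+o(1),
\end{aligned}
$$
where the last line uses the strong law of large numbers. Let $\epsilon\to0$ along a sequence. Since clipping does not change the classifier, (1) gives (5). ■

### 3.4 Inconsistency for Nondifferentiable Losses

The kink may lie far outside the range of margins that an optimal predictor would use, so the procedure has to be led to it. We first build a problem whose minimizer has a margin at the kink. We then add classifiers that make the span complete but are never used.

**Proof of Theorem 1(b)** Let $x_0$ be a point where the subdifferential $\partial\varphi(x_0)=[\varphi'_-(x_0),\varphi'_+(x_0)]$ is a nondegenerate interval.

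*A minimizer at the kink.* Choose an odd $d\ge3$ so large that $\varphi'_+<0$ on a neighbourhood of $[-|x_0|/d,|x_0|/d]$. Put
$$z=(1,\dots,1)\in\mathbb R^d,\qquad\Sigma=\{s\in\{-1,1\}^d:|\langle s,z\rangle|=1\},\qquad\Sigma'=\Sigma\cup\{z\}.$$
The set $\Sigma$ is symmetric. It spans $\mathbb R^d$, because for each $i$ two of its elements differ only in coordinate $i$.

No $s\in\Sigma$ is parallel to $z$, and $\varphi$ has at most countably many kinks. Hence there is $\bar a$ near $(x_0/d)z$, with $\langle\bar a,z\rangle=x_0$, such that $\xi_s=\varphi'(\langle\bar a,s\rangle)$ exists and is negative for all $s\in\Sigma$. Let $\xi_z$ be the midpoint of $\partial\varphi(x_0)$.

Since $\Sigma$ spans and its elements sum to zero, we can write $\xi_zz=\sum_{s\in\Sigma}\mu_ss$ with all $\mu_s>0$. Give $z$ the weight $1$ and each $s\in\Sigma$ the weight $\mu_s/|\xi_s|$, and normalize. This produces positive probabilities $p_s$ on $\Sigma'$ with
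$$\sum_{s\in\Sigma'}p_s\xi_ss=0. \tag{13}$$

*A uniform inequality.* For $a\in\mathbb R^d$ and $\alpha>0$, define
$$u_s^\pm=\pm\frac{\varphi(\langle a,s\rangle\pm\alpha)-\varphi(\langle a,s\rangle)}{\alpha},$$
$$U=\sum_{s\in\Sigma'}p_s\frac{u_s^+-u_s^-}{2}\ge0,\qquad W=\Big\|\sum_{s\in\Sigma'}p_s\frac{u_s^++u_s^-}{2}\,s\Big\|_\infty.$$
We claim that $U+W$ is bounded away from zero on every bounded set of pairs $(a,\alpha)$.

Otherwise there is a sequence along which $a\to a'$ and, for each $s$, the quotients $u_s^+$ and $u_s^-$ have a common limit $\xi'_s$, with $\sum p_s\xi'_ss=0$. Since $\partial\varphi(\langle a,s\rangle)\subseteq[u_s^-,u_s^+]$, passing to the limit in the subgradient inequality gives $\xi'_s\in\partial\varphi(\langle a',s\rangle)$. Using (13),
$$\sum_{s\in\Sigma'}p_s(\xi'_s-\xi_s)\langle a'-\bar a,s\rangle=0.$$
Each term is nonnegative by monotonicity of $\partial\varphi$, so each vanishes. For $s\in\Sigma$ this forces $\xi'_s=\xi_s$, since $\varphi$ is differentiable at $\langle\bar a,s\rangle$. Then (13) gives $\xi'_z=\xi_z$.

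However, $u_z^+\ge\varphi'_+(x_0)$ whenever $\langle a,z\rangle\ge x_0$, and $u_z^-\le\varphi'_-(x_0)$ whenever $\langle a,z\rangle\le x_0$. The two quotients cannot both converge to the midpoint $\xi_z$. This proves the claim.

*The example.* For an odd $N\ge3$, let $\mathcal X=\Sigma'\times\{1,\dots,N\}$, give $(s,l)$ probability $p_s/N$, and let $Y\equiv1$. The class $\mathcal H$ consists of the *coordinate* classifiers $(s,l)\mapsto\pm s_i$ and all *balanced* classifiers, meaning those with $|\sum_lh(s,l)|=1$ for every $s$. For each point of $\mathcal X$, two balanced classifiers differ only at that point, so $\mathcal H$ spans all functions.

Almost surely for large $n$, every empirical frequency is within a factor $1\pm1/N$ of its probability. Fix such a sample. Suppose that the current iterate has the form $f(s,l)=\langle a,s\rangle$, and that the next is $f+\alpha h$, with $h$ balanced and $\alpha>0$.

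Both functions have empirical risk at most $\varphi(0)$. Each fibre $\{s\}\times\{1,\dots,N\}$ has empirical mass at least $2p_s/3$, and $h=-1$ on a part of it of mass at least $2p_s/9$. Hence $\langle a,s\rangle$ and $\langle a,s\rangle-\alpha$ are bounded below, independently of $N$ and $n$. As $\Sigma$ is symmetric and spans, $(a,\alpha)$ lies in a bounded set that does not depend on $N$ or $n$. On this set the $u_s^\pm$ are bounded, and $U+W\ge c_0$ for some $c_0>0$.

Adding $\alpha h'$ to $f$ changes the loss at $(s,l)$ by
$$\alpha\Big(\frac{u_s^+-u_s^-}{2}+h'(s,l)\frac{u_s^++u_s^-}{2}\Big).$$
The step along $h$ therefore lowers $R_n$ by $\alpha(-U+O(1/N))$. This decrease is nonnegative, so $U=O(1/N)$ and the decrease is $O(\alpha/N)$. A step of the same length along the best coordinate classifier lowers $R_n$ by
$$\alpha\big(W-U+O(1/N)\big)\ge\alpha\big(c_0-O(1/N)\big).$$
By (2) and (4), the first decrease must be at least $\gamma\nu$ times the second. This is impossible if $N$ is fixed large enough.

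By induction, every iterate has the form $\langle a,s\rangle$. Such a function takes opposite values on the fibres of $s$ and $-s$ for $s\in\Sigma$, so it misclassifies one of them. Thus $L(g(f_t))\ge\min_sp_s$ for all $t$. ■

### 3.5 Boosting without Shrinkage

In the proof of Theorem 1(a), shrinkage was needed only for (10). For $\nu=1$, that inequality can be recovered from curvature.

**Theorem 6** *Let $\nu=1$. Suppose that $\varphi'$ is locally Lipschitz and that $\varphi''\le C(1+\varphi)$ almost everywhere, for some $C>0$. Under the hypotheses of Theorem 1(a), conclusion (5) holds in each of the following cases:*

*(i) $L^\star>0$, and $\varphi''$ is essentially bounded away from zero on compact subsets of $(-\infty,0]$;*

*(ii) for some $c>0$, either $\varphi''\ge c\varphi$ almost everywhere or $\varphi''\ge c$ almost everywhere.*

Case (ii) recovers the results of Bartlett and Traskin for AdaBoost and the quadratic loss. Case (i) includes the logit loss and the truncated quadratic loss. The idea of extracting curvature from label noise is due to Telgarsky (2013a), who did so by duality for Lipschitz losses. The proof is in Appendix B.

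Some assumption beyond differentiability is unavoidable, even if the best iterate may be selected in hindsight.

**Theorem 7** *There are a strictly decreasing differentiable loss, a class of finite VC dimension and a distribution satisfying Condition 1 with $L^\star=0$, such that the greedy procedure with $\gamma=\nu=1$ satisfies*
$$\limsup_{n\to\infty}\mathbf P\Big(\min_{t\le n}L(g(f_t))\ge\tfrac1{10}\Big)>0.$$

The construction is in Appendix C. By Theorem 1, every learning rate $\nu<1$ is consistent on the same problem.

## 4. Discussion

Classification calibration characterizes the losses whose minimization leads to the Bayes risk. Theorem 1 shows that boosting with shrinkage needs exactly one further property, differentiability, to carry out that minimization. Flat regions and rapid growth cause no harm, and neither the learning rate nor the stopping rule has to be adapted to the loss.

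The argument has three limitations. First, identity (8) requires binary base classifiers, so it does not cover abstaining or real-valued ones. Second, the range $t_n\ln t_n=o(n)$ comes from Lemma 3, and we do not claim that it is the largest possible. Third, for $\nu=1$ we have sufficient conditions and a counterexample, but no characterization. In particular, Theorem 6 makes no claim about the logit and truncated quadratic losses when $L^\star=0$.

When $\varphi'$ is Lipschitz, Theorem 5 gives a polynomial optimization rate whose exponent depends only on $\gamma$ and $\nu$ (Appendix A). In the noisy case of Telgarsky (2013a), the exponent depends on the distribution and the base class. Our exponent is small, and we have not tried to optimize it.

## Appendix A. Rate of Convergence

**Corollary 8** *Let $\varphi'$ be Lipschitz, $\nu<1$ and $\kappa=1/(\gamma\nu(1-\nu))$, and let $\mathcal H$ have VC dimension $V$. For any $\lambda\ge1$ and $t\ge1$, with probability at least $1-\delta$,*
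$$
\begin{aligned}
\psi\big(L(g(f_t))-L^\star\big)\le{}&\inf_{f\in\mathcal F_\lambda}R(f)-R^\star+\varphi_\lambda\\
&+C\Big(\frac{\lambda^2}{t}\Big)^{1/(4\kappa+2)}+C\lambda^2\sqrt{\frac{(V+1)t\ln(2t)+\ln(2/\delta)}{n}},
\end{aligned}
$$
*where $C$ depends only on $\varphi$, $\gamma$ and $\nu$.*

**Proof** If $M$ is the Lipschitz constant of $\varphi'$, take $b=\gamma\epsilon/(4M\Lambda)$ in Theorem 5. Solving $T=t$ for $\epsilon$ shows that every $\bar f\in\mathcal F_\lambda$ satisfies
$$R_n(f_t)-R_n(\bar f)\le\varphi(0)\Big(\frac{8M\lambda^2}{\gamma^2\nu\varphi(0)\,t}\Big)^{1/(4\kappa+2)}.$$
Choose $\bar f$ with $R(\bar f)$ within $n^{-1/2}$ of the infimum over $\mathcal F_\lambda$. On $[-\lambda,\lambda]$ the loss is $O(\lambda^2)$ and has Lipschitz constant $O(\lambda)$. Apply Hoeffding's inequality to $R_n(\bar f)$, and Lemma 3 with $\zeta=\lambda$, each with failure probability $\delta/2$. Inequalities (7) and (1) complete the proof. ■

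For example, with $t=\lceil\sqrt n\rceil$ and $\lambda=n^{1/10}$, the last two terms decrease polynomially in $n$.

## Appendix B. Proof of Theorem 6

Fix $\epsilon>0$. It suffices to find a constant $\kappa$ such that, almost surely for large $n$, (10) holds whenever $1\le k<t_n$ and $R_n(f_{k+1})>\epsilon$. Theorem 5 then gives (12) for those $n$, and the proof in Section 3.3 applies unchanged.

For such $k$, consider $f=f_{k-1}+\alpha h_k$ with $0\le\alpha\le\alpha_k$. We have $\epsilon<R_n(f)\le\varphi(0)$. For almost every $\alpha$, the second derivative of $R_n(f)$ in $\alpha$ is $\mathrm E_n\varphi''(Yf(X))$. We first show that it is at least some constant $\beta>0$.

In case (ii), take $\beta=c\min(1,\epsilon)$. In case (i), apply (6) with $\zeta=1$ and $\Phi(x)=\min(1,1-x)$. The population mean in (6) is then at least $L^\star$. So, almost surely for large $n$,
$$\mathrm E_n\Phi\big(Y\pi_1(rf(X))\big)\ge L^\star/2\qquad\text{for all }f\in\mathcal F^{t_n}\text{ and }r>0.$$
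Letting $r\to\infty$ shows that at least a fraction $L^\star/2$ of the sample has $Yf(X)\le0$. Choose $B>0$ with $\varphi(-B)\ge4\varphi(0)/L^\star$. Since $R_n(f)\le\varphi(0)$, at most a fraction $L^\star/4$ has $Yf(X)<-B$. We may therefore take $\beta=(L^\star/4)\operatorname{ess\,inf}_{[-B,0]}\varphi''$.

The line search is exact, so $\beta\alpha_k^2/2\le\Delta_k\le\varphi(0)$. Next, $D_k$ is nondecreasing on $[0,\infty)$, with $D_k(0)=D_k'(0)=0$ and
$$D_k''(b)\le C\big(2+2\varphi(0)+D_k(b)\big)\quad\text{almost everywhere}.$$
Integrating twice gives $D_k(b)\le\frac12Cb^2(2+2\varphi(0)+D_k(b))$. Hence $D_k(b)\le2C(1+\varphi(0))b^2$ whenever $Cb^2\le1$.

Take $b=\theta\alpha_k$, where $\theta=\sqrt{\beta/(2C\varphi(0))}$. Then $Cb^2\le1$, and (9) gives
$$\gamma\theta\,\alpha_ke_k\le2\big(1+1/\varphi(0)\big)\Delta_k+\Delta_{k+1}.$$
This is (10) with a constant that does not depend on $n$. ■

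## Appendix C. Proof of Theorem 7

The slope of the loss will change very sharply at a sequence of negative margins. Each line search ends when a rare point reaches one of these margins, and that point then blocks all directions but one. For certain sample sizes, the last remaining direction is eventually blocked too.

**Parameters.** Put $\rho=10^{-3}$, $M=10^5$, $F_k=(k+3)^{-2}$ and $s_k=k+1-2^{-k}$. Given reciprocals of integers $q_0,q_1,\dots$, set $A_{-2}=A_{-1}=A_0=1$ and $\delta_0=0$, and for $k\ge1$ set
$$n_k=1/q_{k+1},\qquad A_k=\rho F_{k+1}n_k,\qquad\delta_k=2^{-n_k-k-5}.$$
Choose the $q_i$ successively, each so small that
$$q_i\le\rho F_i,\qquad q_i(8i+18)^2A_{i-2}\le2^{-i-5},$$
$$q_i\le q_{i-1}^5\quad(i\ge1),\qquad q_{i-1}A_{i-1}\ge8\quad(i\ge2).$$
Then $q_iA_{i-1}\le\rho F_i$ for all $i\ge0$, and the $A_k$ are nondecreasing.

**The loss.** Let $w(x)=4/x^2$ for $x\ge2$, let $w=1$ on $[-s_1,2]$, and let $w=A_k$ on $[-s_{k+1},-s_k-\delta_k]$ for $k\ge1$. Interpolate linearly in the gaps. The function $w$ is positive, continuous and nonincreasing, so $\varphi(x)=\int_x^\infty w$ is a strictly decreasing differentiable loss.

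**The problem.** There are *sites* $u,v,d,z_0,z_1,\dots$, each consisting of three equally likely points indexed by $l\in\{0,1,2\}$. Sites $u$ and $v$ have probability $1/10$ each, $z_i$ has probability $q_i$, and $d$ has the remainder, which exceeds $0.79$. All labels are $1$.

Let $c_j$ equal $-1$ at the points with $l\equiv j\pmod 3$ and $1$ elsewhere. For $j\ge1$, define $\chi_j(d)=1$, $\chi_j(u)=-\chi_j(v)=(-1)^j$, and on $z_i$,
$$\chi_j=\begin{cases}-1,&j\le i,\\ 1,&j=i+1,\\ c_j,&j\ge i+2.\end{cases}$$
Let $\mathcal H$ consist of all $\pm\chi_j$ and $\pm c_j$. Since $c_0+c_1+c_2\equiv1$, Condition 1 holds. As $j$ runs through a residue class modulo 6, the value of $\chi_j$ at a given point changes at most twice. So $\mathcal H$ has $O(m)$ patterns on $m$ points, and its VC dimension is finite.

**The sample.** Let $K\ge1$ and $n=n_K$. Consider the event that

- every point of $u,v,d,z_0,\dots,z_K$ has empirical mass within a factor $1\pm q_K$ of its probability;
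- $z_{K+1}$ is sampled exactly $M$ times, and no later site is sampled.

By Chebyshev's inequality, the first requirement fails with probability at most $9(K+4)q_K^2\to0$. The second has probability tending to $e^{-1}/M!>0$. It therefore suffices to prove the error bound on this event.

On this event, the sites $z_i,z_{i+1},\dots$ have total empirical mass at most $2q_i$ for $i\le K$. The empirical masses $\hat p_u$ and $\hat p_v$ of $u$ and $v$ differ by at most $q_K$, and $q_K\le\rho F_k$ for $k\le K$.

Define the *weight* of a set $S$ at $f$ as $\mathrm E_n[w(f(X))\mathbf 1_S(X)]$. Then $R_n'(f;h)$ is the weight of $\{h=-1\}$ minus the weight of $\{h=1\}$.

**Stages.** Say that $f$ is of *stage* $k$ if $f=\sum_{j\le k}a_j\chi_j$ and
$$\sigma_j:=a_1+\dots+a_j\in[s_j,s_j+\delta_j]\qquad\text{for all }j\le k,$$
with $\sigma_0=0$. Since $\delta_j\le2^{-j-5}$, we then have $a_j\ge1$ and $a_j-a_{j+1}\ge2^{-j-2}$.

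Let $f$ be of stage $k$, where $1\le k\le K$. Then $f(d)\in[k,k+1]$, and $f=-\sigma_k$ on $z_k,z_{k+1},\dots$. Also $f(u)=-f(v)$ is an alternating sum with $|f(u)|\ge1/8$. If $k=1$ it equals $-\sigma_1$, and if $k\ge2$ then $|f(u)|\le s_1$.

At a point of $z_i$ with $i<k$, the values of $\chi_{i+1},\dots,\chi_k$ begin with a plus sign, and at most one of any three consecutive signs is minus. Pair each minus with the preceding plus. Each pair contributes a positive amount, and at least $(k-i-2)/3$ plus signs are unpaired. Hence, on $z_i$,
$$f\ge-\sigma_i+\max\Big\{2^{-i-3},\frac{k-i-2}{3}\Big\}\ge-s_i+\max\Big\{0,\frac{k-i}{3}-1\Big\}.$$

If $k-8\le i<k$, the weight of $z_i$ is thus at most $2q_iA_{i-1}\le2\rho F_i\le28\rho F_k$. If $k\ge i+9$, then $w(f)\le A_{i-2}$ on $z_i$. If moreover $k\ge8i+15$, then $f\ge(k+3)/6$ there, and $w(f)\le144F_k$. So $w(f)\le(8i+18)^2A_{i-2}F_k$ whenever $k\ge i+9$, and those sites have total weight at most $F_k/8$. Adding up, and using $f(d)\in[k,k+1]$, we obtain
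$$\text{weight}(z_0\cup\dots\cup z_{k-1})\le F_k/2,\qquad 2F_k\le\text{weight}(d)\le25F_k. \tag{14}$$

**The open direction.** Let $1\le k\le K$, let $f_{k-1}$ be of stage $k-1$, and put $f=f_{k-1}+a\chi_k$.

When $\sigma_{k-1}+a=s_k$, we have $w(f)=1$ on $u$ and $v$, and the sites $z_k,z_{k+1},\dots$ have weight at most $2q_kA_{k-1}\le2\rho F_k$. By (14),
$$R_n'(f;\chi_k)\le F_k/2+3\rho F_k-2F_k\le-F_k.$$
When $\sigma_{k-1}+a=s_k+\delta_k$, the weight of $z_k$ is at least $q_kA_k/2\ge4$, while that of $\{\chi_k=1\}$ is at most $1+F_k/2$. The derivative is then positive. So the line search along $\chi_k$ produces a function of stage $k$ and, as $s_k-\sigma_{k-1}\ge1$,
$$G(f_{k-1};\chi_k)\ge F_k. \tag{15}$$

**The blocked directions.** Let $f_k$ be of stage $k$, where $1\le k\le K$. We claim that
$$R_n'(f_k+\delta_kh;h)>0 \tag{16}$$
for every $h\ne\chi_{k+1}$ in $\mathcal H$, and also for $h=\chi_{k+1}$ when $k=K$.

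Evaluate weights at $f_k+\delta_kh$. The points of the $z$-sites with $h=1$ have total weight at most $F_k/2+2\rho F_k$. The points of $u,v,d$ with $h=1$ have $w\le1$. If $h=-1$ at some point of $z_k$, that point has weight at least $q_kA_k/4\ge2$, and (16) follows.

The remaining classifiers are $-\chi_j$ for $j\le k$, and $\chi_{k+1}$. Each has opposite signs on $u$ and $v$, and $w\ge1$ on the one of these sites where $h=-1$. So $u$, $v$ and the $z$-points with $h=1$ together contribute at least $-F_k$ to the derivative.

- If $h=-\chi_j$, the site $d$ contributes at least $2F_k$.
- If $k=K$ and $h=\chi_{K+1}$, the site $d$ contributes at least $-25F_K$, and $z_{K+1}$ contributes at least $Mq_{K+1}A_K=100F_{K+1}\ge64F_K$.

This proves (16).

**The run.** At $f_0=0$, the greedy rule selects the classifier with the least training error. The error of $\chi_1$ is at most $\hat p_u+2q_1$. That of $\chi_j$, $j\ge2$, is at least $\hat p_u-q_K+q_0/4$, which is larger. Every other classifier errs on a point of $d$, whose mass exceeds $1/4$. So $\chi_1$ is selected, and $f_1$ is of stage 1.

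Suppose that $f_k$ is of stage $k$, where $1\le k<K$. The total weight at $f_k$ is at most $A_k$. By (16) and (15), every $h\ne\chi_{k+1}$ satisfies
$$G(f_k;h)\le\delta_kA_k\le\rho F_{k+1}<G(f_k;\chi_{k+1}).$$
By induction, $f_k$ is of stage $k$ for all $k\le K$.

Finally, if $\|f-f_K\|_\infty\le r$, then monotonicity of $w$ and (16) give
$$R_n'\big(f+(r+\delta_K)h;h\big)\ge R_n'(f_K+\delta_Kh;h)>0\qquad\text{for every }h\in\mathcal H.$$
The step taken from $f$ therefore has length at most $r+\delta_K$. It follows that
$$\|f_t-f_K\|_\infty\le(2^{t-K}-1)\delta_K<1/8\qquad\text{for }K\le t\le n.$$
We have $f_t(u)=-f_t(v)$ for $t\le K$, and $|f_K(u)|\ge1/8$. Hence every iterate $f_t$ with $t\le n$ misclassifies all of $u$ or all of $v$, and its risk is at least $1/10$. ■
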